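\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}

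\title{A short proof of the limit theorems for paired sample tests in infinite dimensional spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spatial sign and signed-rank statistics extend two classical nonparametric statistics to paired data in a smooth Banach space. Chakraborty and Chaudhuri found their Gaussian limits for a fixed distribution and for shrinking location shifts. Their proofs rely on a moment inequality for degenerate $U$-statistics in uniformly smooth spaces and on two Banach space central limit theorems. In this paper, we obtain all four limits from the finite dimensional central limit theorem and one elementary inequality, which comes from splitting the sample into disjoint pairs. The inequality allows us to replace a kernel by one with finitely many values, and it also removes the shift from the random part of each statistic. Uniform smoothness of the dual space is not needed. We also correct the expression for the asymptotic mean of the signed-rank statistic under shrinking shifts.
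\end{abstract}

\section{Introduction}
\label{sec1}
On the real line, the sign statistic is a sample mean, and the Wilcoxon signed-rank statistic is essentially a $U$-statistic. So, the asymptotic normality of both follows from the work of \citet{Hoef48}. The same is true of their spatial versions in $\mathbb{R}^{d}$. \citet{MO95} developed tests based on these versions, and \citet{MOT97} computed their asymptotic efficiencies (see also \citet{Oja10}).

When the observations are curves, the statistics take values in an infinite dimensional space, where the central limit theorem can fail even for bounded summands. \citet{CC14} considered data in a smooth Banach space whose dual is separable and of type $2$. Their Thm.~1 gives the Gaussian limits of the two statistics for an arbitrary distribution, and their Thm.~2 gives the limits under shrinking location shifts. For the signed-rank statistic, they further required the dual to be $p$-uniformly smooth for some $p \in (4/3,2]$, in order to bound the remainder in the Hoeffding decomposition. \citet{BD23} used similar assumptions for $U$-statistics that estimate covariance operators, and \citet{Gira24} derived moment inequalities for $U$-statistics in such smooth spaces. \citet{Adam06} and \citet{GM07} obtained moment inequalities without smoothness by means of decoupling. For two independent samples, \citet{CC15} bounded the remainder directly by applying the type $2$ inequality twice.

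In this paper, we give a short proof of Thms.~1 and 2 of \citet{CC14} that involves no infinite dimensional remainder term. We show that a centered and scaled $U$-statistic depends continuously on its kernel, uniformly in the sample size. This reduces the first theorem to finite dimensions, and the second theorem to the first. Two classical ideas are used. One is the representation of a $U$-statistic as an average of means of independent terms, which is due to \citet[Sect.~5]{Hoef63} and is a familiar tool for $U$-processes (see, e.g., \citet[Lemma~A.1]{CLV08}). The other is approximation by simple functions, as in the usual proof of the central limit theorem of \citet{HP76} (see \citet[Chapter~10]{LT91}). Our contribution is the observation that these two ideas suffice when they are applied to the whole statistic.

\section{Sign and signed-rank type statistics}
\label{sec2}
We begin with the notation of \citet{CC14}. Let $\cX$ be a real Banach space with dual $\cX^{*}$. Expectations of random elements are Bochner integrals.

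\begin{definition}
A function $F : \cX \rightarrow \mathbb{R}$ has G\^ateaux derivative $F'(\bx) \in \cX^{*}$ at $\bx$ if $t^{-1}\{F(\bx + t\bv) - F(\bx)\} \rightarrow F'(\bx)(\bv)$ as $t \rightarrow 0$ for each $\bv \in \cX$. The space $\cX$ is smooth if its norm has such a derivative $\bS_{\bx}$ at each $\bx \neq \bzero$. We call $\bS_{\bx}$ the spatial sign of $\bx$, and set $\bS_{\bzero} = \bzero$.
\end{definition}

\begin{definition}
The space $\cX^{*}$ is of type $2$ with constant $b$ if
\[
E\Big(\Big\|\sum_{i=1}^{k} \bU_{i}\Big\|^{2}\Big) \leq b \sum_{i=1}^{k} E(\|\bU_{i}\|^{2})
\]
for every finite family of independent, centered and square integrable random elements $\bU_{1},\ldots,\bU_{k}$ in $\cX^{*}$.
\end{definition}

\begin{definition}
The covariance of a bounded random element $\bU$ in $\cX^{*}$ is the operator $\bff \mapsto E\{\bff(\bU)\bU\} - \bff\{E(\bU)\}E(\bU)$ from $\cX^{**}$ to $\cX^{*}$. For such an operator $\mathbf{C}$ and $\mathbf{m} \in \cX^{*}$, a random element $\bZ$ in $\cX^{*}$ has the Gaussian law $G(\mathbf{m},\mathbf{C})$ if $\bff(\bZ)$ is normal with mean $\bff(\mathbf{m})$ and variance $\bff\{\mathbf{C}(\bff)\}$ for each $\bff \in \cX^{**}$. The variance may be zero.
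\end{definition}

Throughout, $\cX$ is smooth and $\cX^{*}$ is separable, so that $\cX$ is separable too. Clearly, $\|\bS_{\bx}\| \leq 1$ and $\bS_{-\bx} = -\bS_{\bx}$. The map $\bx \mapsto \bS_{\bx}$ is Borel measurable. Indeed, each $\bS_{\bx}(\bv)$ is a limit of continuous functions of $\bx \neq \bzero$, and for $\bu \in \cX^{*}$, the distance $\|\bS_{\bx} - \bu\|$ is the supremum of $|\bS_{\bx}(\bv) - \bu(\bv)|$ over a fixed countable set of $\bv$'s.

Let $\bW_{i} = \mathbf{Y}_{i} - \mathbf{X}_{i}$, $1 \leq i \leq n$, be the differences of $n \geq 2$ i.i.d.\ pairs of observations in $\cX$. The sign and the signed-rank statistics are
\[
\bT_{S} = \frac{1}{n} \sum_{i=1}^{n} \bS_{\bW_{i}} \quad \mbox{and} \quad \bT_{SR} = \binom{n}{2}^{-1} \sum_{1 \leq i < j \leq n} \bS_{\bW_{i} + \bW_{j}}.
\]
Their means are $\bnu = E(\bS_{\bW_{1}})$ and $\bth = E(\bS_{\bW_{1} + \bW_{2}})$. We write $\bPi_{1}$ for the covariance of $\bS_{\bW_{1}}$, and $\bPi_{2}$ for that of $2E(\bS_{\bW_{1} + \bW_{2}} \mid \bW_{1})$.

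By a \emph{kernel} we mean a bounded Borel map $\bh$ from $\cX \times \cX$ to $\cX^{*}$ or to $\mathbb{R}$ such that $\bh(\bx,\by) = \bh(\by,\bx)$. For any kernel, put $\|\bh\|_{2}^{2} = E\{\|\bh(\bW_{1},\bW_{2})\|^{2}\}$, and let
\begin{gather*}
\bh_{0} = \bh - E\{\bh(\bW_{1},\bW_{2})\}, \qquad \bh_{1}(\bx) = E\{\bh_{0}(\bx,\bW_{2})\}, \\
\bZ_{n}(\bh) = n^{1/2} \binom{n}{2}^{-1} \sum_{1 \leq i < j \leq n} \bh_{0}(\bW_{i},\bW_{j}).
\end{gather*}
Note that $\bZ_{n}(\bh)$ is linear in $\bh$. It equals $n^{1/2}(\bT_{S} - \bnu)$ and $n^{1/2}(\bT_{SR} - \bth)$, respectively, for the kernels
\begin{equation}
\bh(\bx,\by) = (\bS_{\bx} + \bS_{\by})/2 \quad \mbox{and} \quad \bh(\bx,\by) = \bS_{\bx + \by}. \label{kernels}
\end{equation}
For these two kernels, the covariance of $2\bh_{1}(\bW_{1})$ is $\bPi_{1}$ and $\bPi_{2}$, respectively. So, the two statistics can be treated together.

\subsection{Asymptotic distributions of the statistics}
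\label{sec2.1}
The following inequality is the only place where the type of $\cX^{*}$ is used.

\begin{lemma} \label{lem1}
Let $\cX^{*}$ be of type $2$ with constant $b$, and put $c = (12b)^{1/2}$. Then, $E\{\|\bZ_{n}(\bh)\|\} \leq c\|\bh\|_{2}$ for every $\cX^{*}$-valued kernel $\bh$ and every $n \geq 2$.
\end{lemma}

\begin{proof}
Let $k = \lfloor n/2 \rfloor \geq n/3$. For a permutation $\sigma$ of $\{1,\ldots,n\}$, define
\[
\mathbf{A}_{\sigma} = \frac{n^{1/2}}{k} \sum_{i=1}^{k} \bh_{0}(\bW_{\sigma(2i-1)},\bW_{\sigma(2i)}).
\]
The summands are independent and centered, and $\|\bh_{0}\|_{2} \leq 2\|\bh\|_{2}$. Hence, $E(\|\mathbf{A}_{\sigma}\|^{2}) \leq b(n/k)\|\bh_{0}\|_{2}^{2} \leq c^{2}\|\bh\|_{2}^{2}$, and so $E(\|\mathbf{A}_{\sigma}\|) \leq c\|\bh\|_{2}$. As $\sigma$ varies, all pairs of indices occur equally often. Thus, $\bZ_{n}(\bh)$ is the average of the $\mathbf{A}_{\sigma}$'s, and the triangle inequality gives the result.
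\end{proof}

We also need a textbook fact about weak convergence. The bounded Lipschitz distance between the laws of two random elements $\bU$ and $\bV$ is $\beta(\bU,\bV) = \sup_{\varphi} |E\{\varphi(\bU)\} - E\{\varphi(\bV)\}|$, where $\varphi$ ranges over the real functions with $\sup|\varphi| + \mathrm{Lip}(\varphi) \leq 1$. For laws on any complete separable metric space, $\beta$ is a complete metric, and it metrizes weak convergence (see \citet[Thm.~11.3.3 and Cor.~11.5.5]{Dudl02}). From the definition, $\beta(\bU,\bV) \leq E(\|\bU - \bV\|)$ for random elements in $\cX^{*}$.

The next theorem is Thm.~1 of \citet{CC14} without the assumption of uniform smoothness.

\begin{theorem} \label{thm1}
Let $\cX$ be smooth, and let $\cX^{*}$ be separable and of type $2$. Whatever the distribution of $\bW_{1}$, we have
\[
n^{1/2}(\bT_{S} - \bnu) \longrightarrow G(\bzero,\bPi_{1}) \quad \mbox{and} \quad n^{1/2}(\bT_{SR} - \bth) \longrightarrow G(\bzero,\bPi_{2})
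\]
weakly in $\cX^{*}$ as $n \rightarrow \infty$.
\end{theorem}

\begin{proof}
We show that for every kernel $\bh$, $\bZ_{n}(\bh)$ converges weakly to a centered Gaussian law with the covariance of $2\bh_{1}(\bW_{1})$. The theorem then follows from \eqref{kernels}.

Suppose first that the values of $\bh$ lie in a finite dimensional space, which we equip with a Euclidean norm $|\cdot|$. This case is due to \citet{Hoef48}, and we recall the argument. With $\br(\bx,\by) = \bh_{0}(\bx,\by) - \bh_{1}(\bx) - \bh_{1}(\by)$, we have
\[
\bZ_{n}(\bh) = n^{-1/2} \sum_{i=1}^{n} 2\bh_{1}(\bW_{i}) + \bZ_{n}(\br).
\]
Since $E\{\br(\bx,\bW_{2})\} = \bzero$ for all $\bx$, the terms $\br(\bW_{i},\bW_{j})$, $i < j$, are centered and orthogonal. So, $E\{|\bZ_{n}(\br)|^{2}\} = 2E\{|\br(\bW_{1},\bW_{2})|^{2}\}/(n-1) \rightarrow 0$, and the claim follows from the multivariate central limit theorem.

Now, let $\bh$ be any $\cX^{*}$-valued kernel, and fix $\epsilon > 0$. Take a dense sequence in $\cX^{*}$, and let $\bg(\bx,\by)$ be the nearest of its first $N$ terms to $\bh(\bx,\by)$, with ties resolved by the smallest index. Then, $\bg$ is a kernel with finitely many values, and by bounded convergence, we can choose $N$ so that $\|\bh - \bg\|_{2} \leq \epsilon$. Applying Lemma~\ref{lem1} to $\bh - \bg$, we get
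\[
\beta\{\bZ_{m}(\bh),\bZ_{n}(\bh)\} \leq 2c\epsilon + \beta\{\bZ_{m}(\bg),\bZ_{n}(\bg)\}.
\]
The last term tends to zero as $m,n \rightarrow \infty$ by the finite dimensional case. Since $\epsilon$ is arbitrary, the laws of the $\bZ_{n}(\bh)$'s form a Cauchy sequence. Hence, $\bZ_{n}(\bh)$ converges weakly to some random element $\bZ$ in $\cX^{*}$.

Finally, $\bff\{\bZ_{n}(\bh)\} = \bZ_{n}(\bff \circ \bh)$ for each $\bff \in \cX^{**}$. The finite dimensional case, applied to the real kernel $\bff \circ \bh$, shows that $\bff(\bZ)$ is a centered normal variable with the variance of $\bff\{2\bh_{1}(\bW_{1})\}$. So, $\bZ$ has the required Gaussian law.
\end{proof}

\section{Asymptotic distributions under shrinking shifts}
\label{sec3}
In this section, the differences are $\bW_{i} = \bW_{i}^{0} + n^{-1/2}\bet$. Here, $\bet \in \cX$ is fixed, and the $\bW_{i}^{0}$'s are i.i.d.\ with a fixed null distribution that is symmetric about zero. The statistics $\bT_{S}$ and $\bT_{SR}$ are computed from the $\bW_{i}$'s, while $\bPi_{1}$, $\bPi_{2}$, $\bZ_{n}$ and $\|\cdot\|_{2}$ now refer to the $\bW_{i}^{0}$'s.

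\begin{definition}
A function $F : \cX \rightarrow \mathbb{R}$ is twice G\^ateaux differentiable at $\bx$ if there is a continuous linear map $\mathbf{H} : \cX \rightarrow \cX^{*}$, called its Hessian at $\bx$, such that $t^{-1}\{F'(\bx + t\bv) - F'(\bx)\} \rightarrow \mathbf{H}(\bv)$ in the norm of $\cX^{*}$ as $t \rightarrow 0$ for each $\bv \in \cX$.
\end{definition}

\citet{CC14} assume that the norm of $\cX$ is twice G\^ateaux differentiable in this sense away from the origin. We need only the immediate consequence that
\begin{equation}
\lim_{t \rightarrow 0} \|\bS_{\bx + t\bet} - \bS_{\bx}\| = 0 \quad \mbox{for every } \bx \neq \bzero. \label{cont}
\end{equation}
As in their paper, $\bJ^{(1)}_{\bzero}$ and $\bJ^{(2)}_{\bzero}$ denote the Hessians at zero of
\begin{align*}
F_{1}(\bx) &= E(\|\bx - \bW_{1}^{0}\| - \|\bW_{1}^{0}\|) \quad \mbox{and} \\
F_{2}(\bx) &= E(\|2\bx - \bW_{1}^{0} - \bW_{2}^{0}\| - \|\bW_{1}^{0} + \bW_{2}^{0}\|).
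\end{align*}
The next theorem is their Thm.~2, again without uniform smoothness. The mean of the second limit differs from the printed one, as explained after the proof.

\begin{theorem} \label{thm2}
Let $\cX$ be as in Thm.~\ref{thm1}. Suppose that \eqref{cont} holds and that the law of $\bW_{1}^{0}$ has no atoms. If $\bJ^{(1)}_{\bzero}$ exists, then $n^{1/2}\bT_{S}$ converges weakly to $G\{\bJ^{(1)}_{\bzero}(\bet),\bPi_{1}\}$ as $n \rightarrow \infty$. If $\bJ^{(2)}_{\bzero}$ exists, then $n^{1/2}\bT_{SR}$ converges weakly to $G\{\bJ^{(2)}_{\bzero}(\bet)/2,\bPi_{2}\}$ as $n \rightarrow \infty$.
\end{theorem}

\begin{proof}
Let $\bT$ be either statistic, and let $\bh$ be its kernel in \eqref{kernels}. Put $t = n^{-1/2}$ and $\bh^{t}(\bx,\by) = \bh(\bx + t\bet,\by + t\bet)$. Then,
\begin{equation}
n^{1/2}\bT = \bZ_{n}(\bh) + \bZ_{n}(\bh^{t} - \bh) + t^{-1}E\{\bh^{t}(\bW_{1}^{0},\bW_{2}^{0})\}. \label{split}
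\end{equation}
By Thm.~\ref{thm1}, the first term converges weakly to $G(\bzero,\bPi_{1})$ for $\bT_{S}$, and to $G(\bzero,\bPi_{2})$ for $\bT_{SR}$.

Conditioning on $\bW_{2}^{0}$ shows that $\bW_{1}^{0} + \bW_{2}^{0}$, like $\bW_{1}^{0}$, has no atoms. In particular, both are almost surely nonzero. So, $\|\bh^{t} - \bh\|_{2} \rightarrow 0$ by \eqref{cont} and bounded convergence. By Lemma~\ref{lem1}, the second term in \eqref{split} tends to zero in probability.

Since the norm is Lipschitz and there are no atoms, bounded convergence also lets us differentiate $F_{1}$ and $F_{2}$ under the expectation at any point. Using the symmetry of the null distribution, we obtain
\[
F_{1}'(\bx) = E(\bS_{\bx + \bW_{1}^{0}}) \quad \mbox{and} \quad F_{2}'(\bx) = 2E(\bS_{2\bx + \bW_{1}^{0} + \bW_{2}^{0}}).
\]
Both vanish at $\bx = \bzero$ because the spatial sign is odd. Thus, the third term in \eqref{split} is $t^{-1}F_{1}'(t\bet) \rightarrow \bJ^{(1)}_{\bzero}(\bet)$ for $\bT_{S}$, and it is $t^{-1}F_{2}'(t\bet)/2 \rightarrow \bJ^{(2)}_{\bzero}(\bet)/2$ for $\bT_{SR}$. The result follows from Slutsky's theorem.
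\end{proof}

The asymptotic mean of $n^{1/2}\bT_{SR}$ is $\lim_{n} n^{1/2}E(\bT_{SR})$, both here and in the argument of \citet{CC14}. They write it as $\bJ^{(1)}_{\bzero}(\bet)$ in the statement of their Thm.~2, and as $\bJ^{(2)}_{\bzero}(\bet)$ in its proof. The former is evidently a misprint, and the latter overlooks the factor $2$ in $F_{2}'$. As a check, take $\cX = \mathbb{R}$ and a standard normal null distribution with distribution function $\Phi$. Then, $\bJ^{(1)}_{\bzero}(\eta) = (2/\pi)^{1/2}\eta$ and $\bJ^{(2)}_{\bzero}(\eta) = 4\pi^{-1/2}\eta$, whereas
\[
n^{1/2}E(\bT_{SR}) = n^{1/2}[2\Phi\{(2/n)^{1/2}\eta\} - 1] \longrightarrow 2\pi^{-1/2}\eta.
\]

\subsection{Comparison of different proofs}
\label{sec3.1}
The proofs in \citet{CC14} start from the Hoeffding decomposition in $\cX^{*}$, and they quote three results on probability in Banach spaces. The degenerate part is bounded by a moment inequality of Borovskikh for uniformly smooth spaces (see \citet{Boro96} for this theory). The linear part is handled by the central limit theorem in type $2$ spaces. Under shrinking shifts, the latter is replaced by a limit theorem for triangular arrays (\citet[Cor.~7.8]{AG80}), whose three conditions have to be verified. That verification also uses a theorem which deduces Fr\'echet differentiability of the norm from its second order G\^ateaux differentiability.

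The shortest alternative that we know of in the literature combines the decoupling inequality for $U$-statistics (see \citet[Chapter~3]{DG99}) with the two sample argument of \citet{CC15}. This also dispenses with uniform smoothness, and so we do not claim the central limit theorem for $U$-statistics in type $2$ spaces as a new result. However, that route changes only the treatment of the degenerate part. It needs the decoupling theorem, and it still needs a Banach space central limit theorem for the linear part.

None of these results is used above. Lemma~\ref{lem1} requires one application of the definition of type $2$ and the triangle inequality. The existence of the Gaussian limit and the convergence to it come from the same Cauchy sequence, and the shrinking shifts are handled by a second application of the lemma.

\section*{Concluding remarks}
We have derived the limits of the spatial sign and signed-rank statistics, for a fixed distribution and under shrinking shifts, from a single bound that is uniform in the sample size. No moments of the observations are required, and the two statistics are covered by the same assumptions on the space. The argument is qualitative. Unlike the moment inequalities discussed in Sect.~\ref{sec3.1}, it gives no rate for the degenerate part of $\bT_{SR}$. Such a rate is not needed for the limit laws that determine the asymptotic critical values and powers of the tests.

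\begin{thebibliography}{99}

\bibitem[Adamczak(2006)]{Adam06}
Adamczak, R. (2006). Moment inequalities for $U$-statistics. \emph{Ann. Probab.} 34, 2288--2314.

\bibitem[Araujo and Gin\'e(1980)]{AG80}
Araujo, A. and Gin\'e, E. (1980). \emph{The Central Limit Theorem for Real and Banach Valued Random Variables}. Wiley, New York.

\bibitem[Bhar and Dhar(2023)]{BD23}
Bhar, S. and Dhar, S. S. (2023). Co-variance operator of Banach valued random elements: $U$-statistic approach. arXiv:2307.03356.

\bibitem[Borovskikh(1996)]{Boro96}
Borovskikh, Yu. V. (1996). \emph{$U$-statistics in Banach Spaces}. VSP, Utrecht.

\bibitem[Chakraborty and Chaudhuri(2014)]{CC14}
Chakraborty, A. and Chaudhuri, P. (2014). Paired sample tests in infinite dimensional spaces. arXiv:1411.6219.

\bibitem[Chakraborty and Chaudhuri(2015)]{CC15}
Chakraborty, A. and Chaudhuri, P. (2015). A Wilcoxon--Mann--Whitney-type test for infinite-dimensional data. \emph{Biometrika} 102, 239--246. We refer to the version arXiv:1403.0201.

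\bibitem[Cl\'emen\c{c}on et~al.(2008)]{CLV08}
Cl\'emen\c{c}on, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of $U$-statistics. \emph{Ann. Statist.} 36, 844--874.

\bibitem[de~la Pe\~na and Gin\'e(1999)]{DG99}
de la Pe\~na, V. H. and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence}. Springer, New York.

\bibitem[Dudley(2002)]{Dudl02}
Dudley, R. M. (2002). \emph{Real Analysis and Probability}. Cambridge University Press, Cambridge.

\bibitem[Gin\'e and Mason(2007)]{GM07}
Gin\'e, E. and Mason, D. M. (2007). On local $U$-statistic processes and the estimation of densities of functions of several sample variables. \emph{Ann. Statist.} 35, 1105--1145.

\bibitem[Giraudo(2024)]{Gira24}
Giraudo, D. (2024). Deviation and moment inequalities for Banach-valued $U$-statistics. arXiv:2405.01902.

\bibitem[Hoeffding(1948)]{Hoef48}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

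\bibitem[Hoeffding(1963)]{Hoef63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Hoffmann-J{\o}rgensen and Pisier(1976)]{HP76}
Hoffmann-J{\o}rgensen, J. and Pisier, G. (1976). The law of large numbers and the central limit theorem in Banach spaces. \emph{Ann. Probab.} 4, 587--599.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.

\bibitem[M\"ott\"onen and Oja(1995)]{MO95}
M\"ott\"onen, J. and Oja, H. (1995). Multivariate spatial sign and rank methods. \emph{J. Nonparametr. Statist.} 5, 201--213.

\bibitem[M\"ott\"onen et~al.(1997)]{MOT97}
M\"ott\"onen, J., Oja, H. and Tienari, J. (1997). On the efficiency of multivariate spatial sign and rank tests. \emph{Ann. Statist.} 25, 542--552.

\bibitem[Oja(2010)]{Oja10}
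Oja, H. (2010). \emph{Multivariate Nonparametric Methods with R}. Springer, New York.

\end{thebibliography}

\end{document}
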